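# How many layers does community detection in a sparse time-evolving graph need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how much time resolution is needed to detect communities in a sparse dynamical graph. We take the dynamical degree-corrected stochastic block model with two symmetric classes, known parameters and bounded degree weights, with $T$ fixed as the number of nodes grows. Its $T$ snapshots are reduced to $b$ layers by an arbitrary sparsity-preserving rule, applied separately to each pair of nodes. For every such rule we find the exact information-theoretic detectability threshold and reach it in polynomial time. We then optimize the rule. The threshold $\alpha_c(T,\eta)$ targeted by the dynamical Bethe-Hessian requires all $T$ layers, but a single well-chosen layer at most doubles the critical average degree. In the limit of slow dynamics observed for a long time, the best $b$ layers multiply the critical degree by $1.506\ldots$ for $b=1$, and by $1+\frac{3}{2\sqrt2\,b}+o(1/b)$ for large $b$.

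## 1 Introduction

The edges of a temporal network come with time stamps, and these matter when nodes move between communities. For the dynamical stochastic block model, Ghasemian et al. [1] predicted a *detectability threshold* below which the classes cannot be estimated better than by chance. Dall'Amico, Couillet and Tremblay [2] made this prediction explicit for $T$ snapshots and heterogeneous degrees. They also designed a dynamical Bethe-Hessian matrix to reach the resulting value $\alpha_c(T,\eta)$.

That matrix has one layer per snapshot, hence size $nT$, and its cost at large $T$ is a concern in [2]. The usual remedy is to merge snapshots. Indeed, the real data in [2] are first grouped into windows of fifteen minutes. We ask how far this reduction can go: how close to $\alpha_c(T,\eta)$ can *any* algorithm get from only $b$ layers?

Exact thresholds are known in several related models where each edge depends on one binary label of each endpoint. These include the static two-class model [3, 4, 5] and its degree-corrected version [6]. Yang, Lin and Sen [7] study dynamical and multilayer models with diverging degrees. Closest to our setting, Gong, Huang and Li [8] settle the bounded-degree case when the layers carry independent noisy copies of one labelling. In these multilayer results the layer of every edge is observed. Aggregation has been analyzed for particular spectral methods, by Taylor et al. [9] for labels that do not change, and in [10, 11] for changing labels, with error bounds up to constants.

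Merging creates a new difficulty. An edge whose time is uncertain depends on whole label trajectories, so the data follow a block model with up to $2^T$ classes. With many classes, the Kesten–Stigum bound given by linearized belief propagation can often be beaten by exhaustive search [12, 13]. A spectral computation therefore does not tell us what merging destroys. We show that in the present model nothing beats this bound, and then optimize it. Specifically, for two symmetric classes and under the assumptions of Section 2:

1. We determine the detectability threshold of every $b$-layer summary (Theorem 1). The lower bound holds for all estimators and rests on a Gaussian bound for the average free energy of an Ising chain in a correlated random field.
2. We determine the price of keeping only $b$ layers (Theorem 2). It is $1+O(1/b)$ uniformly in $T$ and $\eta$. For slow dynamics this order cannot be improved, and we find the sharp constant and windows that attain it.

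**Notations.** The entrywise product of matrices is $\circ$, and $|B|$ is the entrywise absolute value. The spectral radius is $\rho(\cdot)$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and product. The vectors $\boldsymbol e_t$ form the canonical basis. Constants $C$ do not depend on $n$ and may change from line to line.

## 2 Model and setting

### 2.1 The dynamical block model and its summaries

Fix $T\ge1$, $\eta\in(0,1)$, $c>0$ and $0<|\lambda|\le1$. The $n$ nodes carry independent label trajectories $\boldsymbol\sigma_i\in\{\pm1\}^T$. The first label is uniform. At each step it is kept with probability $\eta$ and redrawn uniformly otherwise, so that
$$\mathbb E[\sigma_{is}\sigma_{it}]=K_{st}:=\eta^{|s-t|}.$$
Given the labels, edges are independent over times and pairs $i<j$, with
$$\mathbb P\big(A^{(t)}_{ij}=1\big)=\frac{c\,\theta_i\theta_j}{n}\,(1+\lambda\sigma_{it}\sigma_{jt}).$$
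This is the model of [2] with $c_{\rm in},c_{\rm out}=c(1\pm\lambda)$. The weights $\theta_i>0$ are deterministic and uniformly bounded, with $\frac1n\sum_i\theta_i=1$ and $\Phi_n:=\frac1n\sum_i\theta_i^2\to\Phi$. All parameters, including the $\theta_i$, are known. The signal strength is $\alpha=\sqrt{c\Phi\lambda^2}$.

**Definition 1.** A *$b$-layer summary* is a Markov kernel $F$ from $\{0,1\}^T$ to $\{0,1,\dots,b\}$ that does not depend on $n$ and sends the zero vector to $0$. It is applied independently to the history $(A_{ij}^{(t)})_{t\le T}$ of each pair, and only the outputs $Y=(Y_{ij})$ are observed. Layer $y\geq1$ is the graph of pairs with $Y_{ij}=y$.

This covers merging arbitrary sets of snapshots, discarding or subsampling snapshots, and adding noise to time stamps. It also covers rounding a weighted time average to $b$ non-zero levels. The full data are a summary with $b=2^T-1$.

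The *overlap* at time $t$ of an estimator $\hat{\boldsymbol\sigma}(Y)\in\{\pm1\}^n$ is ${\rm ov}_t=|\frac1n\sum_i\hat\sigma_i\sigma_{it}|$.

### 2.2 The threshold of the full sequence

In [2], $\alpha_c(T,\eta)$ is the value of $\alpha$ at which a non-negative $3T\times3T$ matrix has spectral radius one. Its Perron equations read
$$x_t=\alpha^2x_t+\eta^2(x_t^-+x_t^+),\qquad x_t^\pm=\alpha^2x_{t\pm1}+\eta^2x^\pm_{t\pm1},$$
with all variables zero outside $1\le t\le T$. Eliminating $x^\pm$ gives $\boldsymbol x=\alpha^2(K\circ K)\boldsymbol x$ with $\boldsymbol x\geq0$ non-zero. Hence
$$\alpha_c(T,\eta)^{-2}=\Lambda_*:=\rho(K\circ K).$$

## 3 Main results

### 3.1 The detectability threshold of a summary

Let $p_{yt}=F(y\mid\boldsymbol e_t)$ be the probability that a pair linked only at time $t$ is placed in layer $y\ge1$, and let $m_y=\sum_tp_{yt}$. Sums over layers omit those with $m_y=0$. With $\boldsymbol v_t=K^{1/2}\boldsymbol e_t$, define
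$$S_y=\sum_tp_{yt}\boldsymbol v_t\boldsymbol v_t^\top,\qquad \mathcal T(X)=\sum_y\frac{S_yXS_y}{m_y},\qquad W_{st}=\sum_y\frac{p_{ys}p_{yt}}{m_y}.$$
The matrix $W$ is symmetric and non-negative, with row sums at most one. The operator $\mathcal T$ acts on $T\times T$ matrices and is positive semi-definite. Its largest eigenvalue is
$$\Lambda(F)=\max_{\|X\|=1}\ \sum_{s,t}W_{st}\,(\boldsymbol v_s^\top X\boldsymbol v_t)^2.\tag{1}$$

**Theorem 1.** *Fix the parameters of Section 2.1, a summary $F$ and a time $t$, and let $n\to\infty$.*

*(i) If $\alpha^2\Lambda(F)<1$, every estimator satisfies $\mathbb E[{\rm ov}_t]\to0$.*

*(ii) If $\alpha^2\Lambda(F)>1$, Algorithm 1 uses polynomially many arithmetic operations and satisfies $\liminf\mathbb E[{\rm ov}_t]>0$.*

The condition $\alpha^2\Lambda(F)>1$ is a generalized Kesten–Stigum condition of the kind defined in [14]. For the full data, $W=I$ and $\Lambda(F)=\Lambda_*$, because $K\circ K$ is the Gram matrix of the $\boldsymbol v_t\boldsymbol v_t^\top$. This special case agrees with the prediction of [1, 2].

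Part (i) is proved in Appendix B by a conditioned second moment, a method used for block models in [12]. The second moment involves bilinear forms $\boldsymbol\sigma^\top B\boldsymbol\sigma'$ in two independent trajectories. With exact time stamps $B$ is diagonal, and only the products $\sigma_t\sigma'_t$ appear, as in [8]. After merging, $B$ has off-diagonal entries, and we need the following inequality.

**Lemma 1.** *Let $\boldsymbol\sigma,\boldsymbol\sigma'$ be independent label trajectories. For every real $T\times T$ matrix $B$,*
$$\mathbb E_{\boldsymbol\sigma'}\log\mathbb E_{\boldsymbol\sigma}\,e^{\boldsymbol\sigma^\top B\boldsymbol\sigma'}\le\tfrac12N(B)^2,\qquad N(B):=\big\|K^{1/2}|B|K^{1/2}\big\|.$$

The position of the logarithm matters. If $B$ has constant entries and $T$ is large, then $\boldsymbol\sigma^\top B\boldsymbol\sigma'$ is close to a product of two independent Gaussians, which is not sub-Gaussian.

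### 3.2 The price of $b$ layers

By Theorem 1, the best $b$-layer summary multiplies the critical value of $\alpha^2$, and thus the critical average degree, by
$$\kappa_b(T,\eta)=\frac{\Lambda_*}{\max_F\Lambda(F)}.$$
The maximum exists because $\Lambda(F)$ is continuous in $(p_{yt})$.

**Theorem 2.**

*(i) For all $T$, $b$ and $\eta\in(0,1)$,*
$$1\le\kappa_b(T,\eta)\le\min\big\{2,\ e^{\sqrt2\pi/b}\big\},$$
*and $\kappa_b(T,\eta)=1$ if and only if $b\ge T$.*

*(ii) In the slow limit $\eta\to1$, $T(1-\eta)\to\infty$, with $b$ fixed, $\kappa_b(T,\eta)$ converges to a constant $\kappa_b$. Moreover*
$$\kappa_1=\min_{0<\varphi<\pi/2}\frac{\varphi}{2\sin^3\varphi\,\cos\varphi}\approx1.506.$$

*(iii) As $b\to\infty$,*
$$\kappa_b=1+\frac{3}{2\sqrt2\;b}+o\Big(\frac1b\Big).$$

The limits are taken in order: first $n\to\infty$, then the slow limit, then $b\to\infty$. Thus $O(1/\delta)$ layers always bring the threshold within a factor $1+\delta$ of $\alpha_c^2$. For slow dynamics and small $\delta$, about $1.06/\delta$ layers are necessary and sufficient. The lower bound holds whatever the computing power, and allows layers that are random or scattered in time.

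The order $1/b$ balances two losses. Measure time in units of $1/(1-\eta)$ snapshots. Keeping only a period of length $L$ costs order $L^{-2}$, while cutting it into $b$ windows costs order $(L/b)^2$. Appendices D and E prove that no summary does better than this compromise.

## 4 Algorithm and performance comparison

### 4.1 Reaching the threshold of a summary

Algorithm 1 sums over self-avoiding paths, in the manner of [4, 15, 8]. An edge of layer $y$ carries the matrix weight $S_y/m_y$, which encodes what is known about its time.

> **Algorithm 1. Community detection from a summary**
>
> **Input:** $Y$, the parameters, a time $t$, and a constant $M$ fixed in Appendix C.
>
> 1. Set $\varrho_n=c\lambda^2\Phi_n\Lambda(F)$ and $\ell=\lceil\log n/\log\varrho_n\rceil$.
> 2. For each pair, set $G_{ij}=\lambda\sum_y\frac{S_y}{m_y}\big(\mathbf 1_{Y_{ij}=y}-\frac{c\theta_i\theta_j}{n}m_y\big)$. A path $\gamma=(i_0,\dots,i_\ell)$ has weight $\Omega(\gamma)=\boldsymbol v_t^\top G_{i_0i_1}\cdots G_{i_{\ell-1}i_\ell}\boldsymbol v_t$.
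> 3. Draw a node $i$ uniformly. For $j\ne i$, compute $P_{ij}=n\varrho_n^{-\ell}\sum_\gamma\nu_\gamma\Omega(\gamma)$, summing over self-avoiding paths of length $\ell$ from $i$ to $j$. The factors $\nu_\gamma$ come from colour coding (Appendix C).
> 4. Clip $P_{ij}/M$ to $[-1,1]$ and draw $\hat\sigma_j\in\{\pm1\}$ with this mean. Set $\hat\sigma_i=1$.

The exponent of the running time depends on the parameters, and the algorithm is meant as a proof of achievability. When $b=1$ and $\theta_i\equiv1$, the summary is a static block model with equal expected degrees, up to $O(n^{-2})$ changes in the edge probabilities. For such models the static Bethe-Hessian reaches the Kesten–Stigum bound [16].

### 4.2 Comparison of merging rules

Merging $m$ consecutive snapshots into one layer and discarding the others gives
$$\Lambda(F)=\rho(K_m)^2/m,\tag{2}$$
where $K_m=(\eta^{|s-t|})_{s,t\le m}$. The table lists the price $\Lambda_*/\Lambda(F)$ of several rules in the slow limit.

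| Data kept | Layers | Price |
|---|---|---|
| One snapshot | $1$ | $\sim1/(1-\eta)$ |
| Union of all snapshots | $1$ | $\sim T(1-\eta)/4$ |
| Union of about $2.28/(1-\eta)$ consecutive snapshots | $1$ | $1.506\ldots$ |
| The windows (3) | $b$ | $1+\frac{3}{2\sqrt2b}+o(1/b)$ |
| All snapshots | $T$ | $1$ |

The asymptotically optimal windows have unequal lengths. In units of $1/(1-\eta)$ snapshots, and up to a translation, their endpoints are
$$t_y=L\arcsin\Big(\frac{2y}{b}-1\Big),\quad y=0,\dots,b,\qquad L^2=\frac{3b}{4\sqrt2}.\tag{3}$$

One may prefer to discard nothing. Appendix D also shows that merging the whole sequence into consecutive blocks of at most $m$ snapshots has price at most $\cosh(2(m-1)\log\eta)$.

## 5 Concluding remarks

The threshold $\alpha_c(T,\eta)$ cannot be attained from fewer than $T$ layers. Yet the number of layers needed to approach it is bounded independently of $T$ and $\eta$, and Theorem 2 identifies that number for slow dynamics.

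Our results concern whether the overlap is positive, and they leave out the critical case $\alpha^2\Lambda(F)=1$. The overlap in Theorem 1(ii) is not uniform in $t$, $T$ and $\eta$. The summaries constructed for Theorem 2 retain a limited period, so a summary designed for accuracy at all times could look different. We also do not know whether a Bethe-Hessian of size $nb$ attains the constant in Theorem 2(iii).

# Supplementary material

Appendix A collects properties of $\mathcal T$. Appendices B and C prove Theorem 1, and Appendices D and E prove Theorem 2. Throughout, $\varepsilon=-\log\eta$.

## A The operator $\mathcal T$

It is convenient to allow real times. The functions $w_t(r)=\sqrt2\,e^{r-t}\mathbf 1_{r<t}$ in $L^2(\mathbb R)$ satisfy $\langle w_s,w_t\rangle=e^{-|s-t|}$. Write $V_t=w_tw_t^\top$. For compactly supported finite measures $\mu=(\mu_1,\dots,\mu_b)$ on $\mathbb R$, put $m_y=\mu_y(\mathbb R)$ and $S_y=\int V_t\,d\mu_y(t)$. Define $\mathcal T$ on Hilbert–Schmidt operators as before, and let $\Lambda(\mu)$ be its norm. A summary corresponds to $\mu_y=\sum_tp_{yt}\delta_{\varepsilon t}$, because the $w_{\varepsilon t}$ have Gram matrix $K$.

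The operator $\mathcal T=\sum_yS_y\otimes S_y/m_y$ is positive semi-definite with finite trace. Hence $\Lambda(\mu)=\lim_\ell({\rm tr}\,\mathcal T^\ell)^{1/\ell}$, where, with $t_{\ell+1}=t_1$,
$${\rm tr}\,\mathcal T^\ell=\sum_{y_1,\dots,y_\ell}\frac1{m_{y_1}\cdots m_{y_\ell}}\Big(\int\prod_{j=1}^\ell e^{-|t_j-t_{j+1}|}\,d\mu_{y_j}(t_j)\Big)^2.\tag{4}$$

The quantity $\langle V_t,\mathcal T^\ell V_t\rangle$ is given by the same formula, with $e^{-|t_\ell-t_1|}$ replaced by $e^{-|t_\ell-t|-|t-t_1|}$. This last factor is bounded below on the supports. So, for some $c_0>0$ independent of $\ell$,
$$\langle V_t,\mathcal T^\ell V_t\rangle\ge c_0\,{\rm tr}\,\mathcal T^\ell\ge c_0\Lambda^\ell.\tag{5}$$
If $\Lambda>0$, it follows that $\Lambda^{-\ell}\mathcal T^\ell V_t$ converges to a non-zero top eigenvector. Since $\mathcal T$ preserves positive semi-definiteness, *$\mathcal T$ has a positive semi-definite top eigenvector.*

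We also use that $\langle V_s,V_t\rangle=e^{-2|s-t|}$ is the Green function of $1-\frac14\partial^2$. It is therefore the reproducing kernel of $H^1(\mathbb R)$ with squared norm
$$\mathcal E(g)=\int g^2+\tfrac14\int g'^2.$$

## B Impossibility below the threshold

### B.1 Proof of Lemma 1

Let $\psi(\boldsymbol h)=\log\mathbb E\,e^{\boldsymbol h^\top\boldsymbol\sigma}$. We combine two known correlation inequalities, whose short proofs we include.

The first is due to [17] for trees; see [18] for general ferromagnets. It states that
$$0\le\partial_s\partial_t\psi(\boldsymbol h)\le K_{st}\qquad\text{for all }\boldsymbol h.\tag{6}$$
The derivative is the covariance of $\sigma_s,\sigma_t$ under the law proportional to $\exp(J\sum_t\sigma_t\sigma_{t+1}+\boldsymbol h^\top\boldsymbol\sigma)$, where $\tanh J=\eta$. This law is a two-state Markov chain, so correlation coefficients multiply along it.

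Let $P_{\pm\pm}$ be the joint law of two consecutive spins, and put $a=\sqrt{P_{++}P_{--}}$ and $a'=\sqrt{P_{+-}P_{-+}}$. Then $a/a'=e^{2J}$. The correlation coefficient of the two spins is $a^2-a'^2$ divided by the square root of the product of the four marginal probabilities. By Cauchy–Schwarz, the two marginal probabilities of either spin have product at least $(a+a')^2$. The coefficient therefore lies between $0$ and $(a-a')/(a+a')=\eta$. Variances are at most one, and (6) follows.

The second inequality is Newman's [19]. Suppose that flipping $\sigma'_t$ changes $f(\boldsymbol\sigma')$ by at most $2a_t$ and $\tilde f(\boldsymbol\sigma')$ by at most $2\tilde a_t$. Then
$${\rm Cov}(f,\tilde f)\le\boldsymbol a^\top K\tilde{\boldsymbol a}.\tag{7}$$
Indeed, the functions $\boldsymbol a^\top\boldsymbol\sigma'\pm f$ and $\tilde{\boldsymbol a}^\top\boldsymbol\sigma'\mp\tilde f$ are non-decreasing. By the FKG inequality [20], non-decreasing functions of a ferromagnetic Ising model have non-negative covariance. Adding the two resulting inequalities gives (7).

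Now, for $z\in[0,1]$,
$$\frac{d}{dz}\mathbb E\,\psi(zB\boldsymbol\sigma')=\sum_s{\rm Cov}\big((B\boldsymbol\sigma')_s,\ \partial_s\psi(zB\boldsymbol\sigma')\big).$$
By (6), inequality (7) applies to the term $s$ with $a_t=|B|_{st}$ and $\tilde a_t=z(K|B|)_{st}$. The sum is thus at most $z\,{\rm tr}(|B|K|B|^\top K)=zN(B)^2$. Integrating over $z$ proves the lemma. ∎

Since $N(B)$ increases with the entries of $|B|$, it satisfies the triangle inequality. Also $N(\boldsymbol e_t\boldsymbol e_t^\top)=1$. Put $\|U\|_W^2=\sum W_{st}U_{st}^2$ and $\Lambda=\Lambda(F)$. Cauchy–Schwarz and (1) give
$$N(W\circ U)=\max_{\|X\|=1}\sum_{s,t}W_{st}|U_{st}|\,\boldsymbol v_s^\top X\boldsymbol v_t\le\sqrt\Lambda\,\|U\|_W.\tag{8}$$

### B.2 Proof of Theorem 1(i)

**The second moment.** Let $\mathbb P_\sigma$ be the law of $Y$ given all the labels $\sigma$, and $\mathbb P_0$ its law when $\lambda=0$. Let $\mathcal L_\sigma=d\mathbb P_\sigma/d\mathbb P_0$. Fix a pair $i<j$ and write $x=c\theta_i\theta_j/n$. For a layer with $m_y>0$,
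$$\mathbb P_\sigma(Y_{ij}=y)=x\Big(m_y+\lambda\sum_tp_{yt}\sigma_{it}\sigma_{jt}\Big)+O(x^2).\tag{9}$$
An output $y\ge1$ with $m_y=0$ has probability $O(x^2)$, and likelihood ratio at most $2^T$ for large $n$. The output $0$ has probability $1-O(x)$. Summing over all possible outputs of the pair,
$$\sum\frac{\mathbb P_\sigma\mathbb P_{\sigma'}}{\mathbb P_0}=1+\sum\frac{(\mathbb P_\sigma-\mathbb P_0)(\mathbb P_{\sigma'}-\mathbb P_0)}{\mathbb P_0}=1+x\lambda^2\sum_{s,t}W_{st}\sigma_{is}\sigma_{js}\sigma'_{it}\sigma'_{jt}+O(x^2).$$
Multiplying over pairs and using $1+z\le e^z$, we get
$$\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}]\le Ce^{\frac n2\|Z\|_W^2},\qquad Z=\frac{\sqrt{c\lambda^2}}n\sum_i\theta_i\boldsymbol\sigma_i\boldsymbol\sigma_i'^\top.\tag{10}$$

**Linearization.** Fix $t$ and $\zeta>0$, and set
$$q=\frac1n\sum_i\sigma_{it}\sigma'_{it},\qquad\varrho=\alpha^2\Lambda<1,\qquad\beta=\zeta(1-\varrho),\qquad\delta=\frac{\zeta^2(1-\varrho)}8.$$
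The entries of $Z$ are bounded. So there is a finite set $\mathcal U$, independent of $n$, such that every $Z$ has some $U\in\mathcal U$ with $\frac12\|Z-U\|_W^2\le\delta$. Consequently
$$\mathbf 1_{|q|>\zeta}\,e^{\frac n2\|Z\|_W^2}\le\sum_{U\in\mathcal U,\,\pm}\exp\Big(\sum_i\boldsymbol\sigma_i^\top B_i\boldsymbol\sigma_i'-n\big(\tfrac12\|U\|_W^2+\beta\zeta-\delta\big)\Big),$$
where $B_i=\sqrt{c\lambda^2}\,\theta_i\,W\circ U\pm\beta\boldsymbol e_t\boldsymbol e_t^\top$. Averaging over $\sigma$ under the prior replaces $\boldsymbol\sigma_i^\top B_i\boldsymbol\sigma'_i$ by $\psi(B_i\boldsymbol\sigma_i')$.

**Conditioning.** Call $\sigma'$ *good* if, for every $U\in\mathcal U$ and both signs,
$$\frac1n\sum_i\psi(B_i\boldsymbol\sigma_i')\le\tfrac12\big(\sqrt\varrho\,\|U\|_W+\beta\big)^2+\delta.$$
By Lemma 1, (8) and Minkowski's inequality, the left side has mean at most $\frac12(\sqrt\varrho\|U\|_W+\beta)^2+o(1)$. Its terms are independent and bounded, so $\sigma'$ is good with probability $1-o(1)$.

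For all real $u$ we have $(\sqrt\varrho\,u+\beta)^2-u^2\le\beta^2/(1-\varrho)$. Hence, for $\sigma,\sigma'$ drawn independently from the prior, (10) gives
$$\mathbb E_{\sigma,\sigma'}\mathbb E_0\big[\mathcal L_\sigma\mathcal L_{\sigma'}\mathbf 1_{|q|>\zeta}\mathbf 1_{\sigma'\text{ good}}\big]\le C\exp\Big(n\Big(\frac{\beta^2}{2(1-\varrho)}-\beta\zeta+2\delta\Big)\Big)=Ce^{-2n\delta}.$$

**Conclusion.** Now let $\sigma$ be the true labels and $\sigma'$ a fresh sample from the posterior given $Y$. Put $\mathcal L=\mathbb E_\sigma\mathcal L_\sigma$. The triple $(Y,\sigma,\sigma')$ has density $\mathcal L_\sigma\mathcal L_{\sigma'}/\mathcal L$ with respect to the product of $\mathbb P_0$ and two priors. Moreover, $\sigma'$ has the prior law, and $\mathbb P(\mathcal L\le e^{-n\delta})\le e^{-n\delta}$. Therefore
$$\mathbb P(|q|>\zeta)\le o(1)+e^{-n\delta}+Ce^{-n\delta}\to0.$$
As $\zeta$ is arbitrary, $\mathbb E q^2=n^{-2}\sum_{i,j}\mathbb E\big[\mathbb E[\sigma_{it}\sigma_{jt}\mid Y]^2\big]\to0$. For any estimator, Cauchy–Schwarz yields
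$$\mathbb E[{\rm ov}_t^2]=\frac1{n^2}\sum_{i,j}\mathbb E\big[\hat\sigma_i\hat\sigma_j\,\mathbb E[\sigma_{it}\sigma_{jt}\mid Y]\big]\le\sqrt{\mathbb Eq^2}\to0.\qquad∎$$

## C Analysis of Algorithm 1

Here $\varrho_n\to\alpha^2\Lambda>1$, so $\ell=O(\log n)$ and $\varrho_n^\ell\ge n$ for large $n$.

**Colour coding** [21, 15]. Colour the nodes uniformly at random with $\ell+1$ colours. A given self-avoiding path receives distinct colours with probability $\pi_\ell\ge e^{-\ell-1}$. The sum of $\Omega(\gamma)$ over paths with distinct colours is computed in $2^\ell{\rm poly}(n)$ operations, by dynamic programming over the current node and the set of colours used.

Average this sum over $\lceil n/\pi_\ell\rceil$ independent colourings and divide by $\pi_\ell$. This defines the factors $\nu_\gamma$, which are independent of the data. By Chernoff's inequality, they all lie in $[\frac12,\frac32]$ with probability at least $1-2n^{\ell+1}e^{-n/12}$. We condition on colourings with this property.

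**Transfer operators.** Let $\boldsymbol z_i=K^{-1/2}\boldsymbol\sigma_i$, which has identity covariance. For a pair $e=\{i,j\}$, put
$$x=\frac{c\theta_i\theta_j}n,\qquad r_e=x\lambda^2\Lambda=\frac{\varrho_n\theta_i\theta_j}{n\Phi_n}.$$
By (9),
$$\mathbb E[G_e\mid\sigma]=x\lambda^2\sum_y\frac{S_y}{m_y}\,(\boldsymbol z_i^\top S_y\boldsymbol z_j)+O(x^2),$$
$$\mathbb E[G_e\otimes G_e\mid\sigma]=x\lambda^2\sum_y\frac{S_y\otimes S_y}{m_y}\,\Pi_y(\boldsymbol\sigma_i,\boldsymbol\sigma_j)+O(x^2),$$
where $\Pi_y=1+\lambda\boldsymbol z_i^\top S_y\boldsymbol z_j/m_y$. View these as integral kernels acting on vector-valued functions of one trajectory, in $L^2$ of the prior.

Both operators have norm at most $r_e(1+O(1/n))$. For the first, the leading term sends the linear function $X\boldsymbol z$ to $x\lambda^2\mathcal T(X)\boldsymbol z$, and it vanishes on the orthogonal complement of the linear functions. For the second, $\Pi_y$ is a symmetric Markov kernel, so $-I\preceq\Pi_y\preceq I$. Since $S_y\otimes S_y\succeq0$, the leading term lies between $\pm x\lambda^2\,\mathcal T\otimes I$.

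**First moment.** For a path $\gamma$ from $i$ to $j$, apply the first operators successively to the function $\sigma_t\boldsymbol v_t=\boldsymbol v_t\boldsymbol v_t^\top\boldsymbol z$. This gives
$$\mathbb E[\Omega(\gamma)\sigma_{it}\sigma_{jt}]=\Big(\Lambda^{-\ell}\big\langle\boldsymbol v_t\boldsymbol v_t^\top,\mathcal T^\ell(\boldsymbol v_t\boldsymbol v_t^\top)\big\rangle+O(\ell/n)\Big)\prod_{e\in\gamma}r_e.$$
Also $\sum_\gamma\prod_e r_e=(1-O(\ell^2/n))\,\theta_i\theta_j\varrho_n^\ell/(n\Phi_n)$. By (5), there is $c_1>0$ such that, for large $n$,
$$\mathbb E[P_{ij}\sigma_{it}\sigma_{jt}]\ge c_1\theta_i\theta_j.\tag{11}$$

**Second moment.** Let $\gamma,\gamma'$ be self-avoiding paths of length $\ell$ from $i$ to $j$. Suppose that their union $H$ has $E_H$ edges and $E_H+1-k$ vertices. Call a vertex *special* if it is $i$ or $j$, or has degree at least three in $H$. There are at most $2k+2$ special vertices, and they cut $H$ into at most $3k+1$ segments. Each segment lies in $\gamma$ only, in $\gamma'$ only, or in both.

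Condition on the labels of the special vertices and expand the matrix products at these vertices. This produces at most $C^{k+1}$ terms, in each of which the segments are independent. A segment contributes one entry of the kernel of a product of transfer operators. These are of the first kind if the segment is used once, and of the second kind if it is used twice. The direction of travel is irrelevant because the $G_e$ are symmetric. The operators act on spaces of fixed dimension, so their norm bounds give
$$\big|\mathbb E[\Omega(\gamma)\Omega(\gamma')]\big|\le C^{k+1}\prod_{e\in H}r_e.$$

We sum over all pairs of paths of a given *shape*, that is, equal up to renaming the vertices other than $i,j$. Summing the powers of $\theta$ gives $n\Phi_n$ for each non-special vertex, and at most $Cn\Phi_n$ for each special vertex other than $i,j$. A shape therefore contributes at most $C^{k+1}\varrho_n^{E_H}n^{-1-k}$.

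To count shapes, split $\gamma'$ at its visits to $\gamma$. Exactly $k$ of the pieces are not edges of $\gamma$. Their endpoints and lengths, listed in order, determine the shape. There are three cases.

- If $k=0$, then $\gamma'=\gamma$. The contribution is at most $C\varrho_n^\ell/n\le C\varrho_n^{2\ell}/n^2$.
- If $k=1$, the paths share exactly their first $a$ and last $a'$ edges, and $(a,a')$ determines the shape. The total is at most $C\sum_{a,a'\geq0}\varrho_n^{2\ell-a-a'}/n^2\le C\varrho_n^{2\ell}/n^2$.
- For each $k\ge2$ there are at most $(\ell+1)^{3k}$ shapes. Their total over all $k\geq2$ is $o(\varrho_n^{2\ell}/n^2)$.

Hence $\mathbb E P_{ij}^2\le C_2$ for a constant $C_2$.

**Rounding.** Take $M=2C_2/c_1$. Clipping $P_{ij}$ to $[-M,M]$ changes the left side of (11) by at most $C_2/M=c_1/2$. Averaging over $i$ and $j$,
$$\mathbb E[{\rm ov}_t]\ge\mathbb E\Big[\sigma_{it}\,\frac1n\sum_j\hat\sigma_j\sigma_{jt}\Big]\ge\frac{c_1}{2M}-o(1).$$
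This proves Theorem 1(ii). ∎

## D The price of $b$ layers for finite $T$

We prove Theorem 2(i). Write $Q_{st}=\boldsymbol v_s^\top X\boldsymbol v_t$ and $g_t=Q_{tt}$.

**The lower bound.** Let $X\succeq0$ be a unit top eigenvector for $F$. Then
$$\Lambda(F)=\sum W_{st}Q_{st}^2\le\sum W_{st}g_sg_t\le\sum g_t^2\le\Lambda_*.$$
Suppose equality holds throughout. Then $X$ is also a top eigenvector for the full data, so $X=\Lambda_*^{-1}\sum g_t\boldsymbol v_t\boldsymbol v_t^\top$ and $\boldsymbol g$ is the positive Perron vector of $K\circ K$. Thus $Q$ is positive definite, and $Q_{st}^2<g_sg_t$ for $s\ne t$. This forces $W$ to be diagonal, and then $W=I$. As $W$ has rank at most $b$, we get $b\ge T$. Conversely, $b\ge T$ allows $W=I$.

**Keeping a period of length $L$.** For $J\subset\{1,\dots,T\}$, let $\Lambda_J$ be the spectral radius of $K\circ K$ restricted to $J$. By Appendix A, $\Lambda_J=\max_f\sum_{t\in J}f(\varepsilon t)^2/\mathcal E(f)$. Let $f$ be optimal for $J=\{1,\dots,T\}$.

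We use the standard IMS localization. Let $\chi_a(r)=\sqrt{2/L}\,\sin(\pi(r-a)/L)$ on $[a,a+L]$, and zero elsewhere. Then $\int\chi_a(r)^2da=1$ and
$$\int\mathcal E(f\chi_a)\,da=\mathcal E(f)+\frac{\pi^2}{4L^2}\int f^2.$$
So for some $a$, the set $J=\{t:\varepsilon t\in[a,a+L]\}$ satisfies $\Lambda_J\ge\Lambda_*/(1+\frac{\pi^2}{4L^2})$.

**Merging within the period.** Let $X$ be the unit-norm combination of the $\boldsymbol v_r\boldsymbol v_r^\top$, $r\in J$, whose coefficients are proportional to the Perron vector for $\Lambda_J$. Then $\sum_{t\in J}g_t^2=\Lambda_J$. With $u=\varepsilon|s-t|$, every ratio $K_{sr}/K_{tr}$ lies in $[e^{-u},e^u]$. Hence $Q_{st}\ge(g_s+g_t)/(2\cosh u)$ and $g_s/g_t\in[e^{-2u},e^{2u}]$. Together these give
$$Q_{st}^2\ge\frac{g_s^2+g_t^2}{2\cosh2u}.$$
By (1), merging $J$ into blocks within which $u\le u_1$ yields $\Lambda(F)\ge\Lambda_J/\cosh2u_1$. Taking $J=\{1,\dots,T\}$ proves the last claim of Section 4.2. Taking the period above and $u_1=L/b$ gives
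$$\kappa_b(T,\eta)\le\Big(1+\frac{\pi^2}{4L^2}\Big)\cosh\frac{2L}b\le\exp\Big(\frac{\pi^2}{4L^2}+\frac{2L^2}{b^2}\Big).$$
The minimum of the right side over $L$ is $e^{\sqrt2\pi/b}$.

**One layer.** Bounding row sums gives $\Lambda_*\le\min\{T,\coth\varepsilon\}$. If $\Lambda_*\le2$, one snapshot has price at most $2$. Otherwise, merge $m=\lceil\Lambda_*\rceil\le T$ consecutive snapshots, and put $\varepsilon_*={\rm artanh}(1/\Lambda_*)\ge\varepsilon$. Test $K_m$ on the constant vector in (2) and apply Jensen's inequality. This gives
$$\Lambda(F)\ge\Psi(m),\qquad\Psi(z):=z\exp\big(-\tfrac23\varepsilon_*(z-1/z)\big).$$

If $2<\Lambda_*\le3$, then
$$\Psi(3)\ge3e^{-2\varepsilon_*}=3\,\frac{\Lambda_*-1}{\Lambda_*+1}\ge\frac{\Lambda_*}2.$$
If $\Lambda_*>3$, then $\Psi$ increases on $[\Lambda_*,\Lambda_*+1]$, because there $\varepsilon_*(z+1/z)\le\frac{17}4{\rm artanh}\frac13<\frac32$. Since $\varepsilon_*(\Lambda_*-1/\Lambda_*)=2\varepsilon_*/\sinh2\varepsilon_*\le1$, we get $\Psi(m)\ge e^{-2/3}\Lambda_*>\Lambda_*/2$. ∎

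## E The slow limit

### E.1 Proof of Theorem 2(ii)

Call $\mu$, as in Appendix A, *admissible* if $\sum_y\mu_y$ has a density $p\le1$. Let $\bar\Lambda_b$ be the supremum of $\Lambda(\mu)$ over admissible $\mu$.

Let $I_t=[(t-1)\varepsilon,t\varepsilon)$. A summary defines an admissible $\mu$ by spreading mass $\varepsilon p_{yt}$ uniformly over $I_t$. Conversely, an admissible $\mu$ supported in $[0,T\varepsilon)$ defines a summary with $p_{yt}=\mu_y(I_t)/\varepsilon$. In either case each exponential in (4) changes by a factor within $e^{\pm\varepsilon}$, so
$$e^{-2\varepsilon}\Lambda(\mu)\le\varepsilon\Lambda(F)\le e^{2\varepsilon}\Lambda(\mu).$$
Any admissible $\mu$ can be translated into $[0,T\varepsilon)$ once $T\varepsilon$ is large. Hence $\varepsilon\max_F\Lambda(F)\to\bar\Lambda_b$. Also $\Lambda_*$ lies between the mean and the largest row sum of $K\circ K$, so $\varepsilon\Lambda_*\to1$. The limit $\kappa_b$ therefore exists and equals $1/\bar\Lambda_b$.

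Let $b=1$ and let $\mu_1$ have mass $L$. Its distribution function is $1$-Lipschitz and pushes $\mu_1$ to Lebesgue measure on $[0,L]$. By (4) this can only increase $\Lambda$, so intervals are optimal.

On $[-L/2,L/2]$, the kernel $e^{-|s-t|}$ has the positive eigenfunction $\cos\omega t$, where $\omega\tan(\omega L/2)=1$ and $\omega L<\pi$. The eigenvalue is $2/(1+\omega^2)$. With $\varphi=\omega L/2$, this eigenvalue is $2\sin^2\varphi$, and $L=2\varphi\tan\varphi$. Thus
$$\Lambda=\frac{(2\sin^2\varphi)^2}{L}=\frac{2\sin^3\varphi\cos\varphi}{\varphi}.$$
Numerically, the optimum is at $\varphi\approx0.90$, where $L\approx2.28$. ∎

### E.2 Expansion near the diagonal

From now on $s,t$ are real. For admissible $\mu$, let $W=\sum_y\mu_y\otimes\mu_y/m_y$. This is a symmetric measure on $\mathbb R^2$ whose marginals have density $p$. For a symmetric Hilbert–Schmidt operator $X$, put
$$Q(s,t)=\langle w_s,Xw_t\rangle,\qquad g(t)=Q(t,t),\qquad\bar g=\frac{g(s)+g(t)}2,\qquad u=|t-s|,$$
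$$k(u)=(1+u)e^{-u},\qquad R=Q-k(u)\bar g,\qquad D=\|X\|^2-\int g^2.$$
Note that $0\le1-k(u)\le u^2/2$. Since $\langle X,\mathcal TX\rangle=\int Q^2dW$, we have
$$\|X\|^2-\langle X,\mathcal TX\rangle=D+\int(1-p)g^2+\int\Big[\frac{(g(s)-g(t))^2}4+\bar g^2-Q^2\Big]dW.\tag{12}$$

**Lemma 2.** *The function $g$ lies in $H^1(\mathbb R)$, and $D\ge\frac14\int g'^2$. For all $\tau>0$,*
$$\int_{u\le\tau}\frac{R^2}{u^2}\,dW\le4\tau D,\qquad\int R^2\,dW\le8D.$$
*Conversely, every $g\in H^1(\mathbb R)$ arises from an $X$ for which $D=\frac14\int g'^2$ and $R=R_0$, where, for $s<t$,*
$$R_0(s,t)=e^{-u}\int_s^t\Big(\frac{s+t}2-r\Big)g'(r)\,dr.$$

*Proof.* Let $\mathcal D$ be the closed span of the $V_t$, and write $X=X_0+X_1$ with $X_0\in\mathcal D$ and $X_1\perp\mathcal D$. By Appendix A, the map $X_0\mapsto g$ is an isometry from $\mathcal D$ onto $(H^1,\mathcal E)$. Hence $D=\frac14\int g'^2+\|X_1\|^2$.

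For $s<t$, let $V_{st}=\frac12(w_sw_t^\top+w_tw_s^\top)$ and
$$\xi_{st}=V_{st}-e^{-u}\Big(\frac{V_s+V_t}2+\int_s^tV_r\,dr\Big).$$
Direct integration shows that $\xi_{st}$ is orthogonal to every $V_r$, and that $\|\xi_{st}\|^2=\frac12(1-k(2u))\le u^2$. Pairing with $X$ and integrating by parts gives
$$R=R_0+R_1,\qquad R_1=\langle X_1,\xi_{st}\rangle=\langle w_s,X_1w_t\rangle.$$
Taking $X_1=0$ proves the converse statement.

For $r,r'\ge t$ we have $\langle\xi_{st},w_rw_{r'}^\top\rangle=e^{2t-r-r'}\langle\xi_{st},V_t\rangle=0$. So the $\xi_{st}$ attached to non-overlapping intervals are orthogonal. Cauchy–Schwarz also gives
$$R_0^2\le\frac{u^3e^{-2u}}{12}\int_s^tg'^2.\tag{13}$$
By (13) and Bessel's inequality, $\sum_jR(s_j,t_j)^2/(t_j-s_j)^2\le2D$ for any non-overlapping intervals $[s_j,t_j]$. Apply this with $s_j=s+j\tau$, $j\in\mathbb Z$, and integrate over $s\in[0,\tau]$:
$$\int_{\mathbb R}\ \sup_{s<t\le s+\tau}\frac{R^2}{u^2}\,ds\le2\tau D.$$
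Since $W$ is symmetric with marginal density at most one, the first bound follows.

For the second, (13) implies $R_0^2\le\frac14\int_s^\infty e^{s-r}g'(r)^2dr$. Also $R_1^2\le\|X_1w_s\|^2$, and $\int\|X_1w_s\|^2ds\le2\|X_1\|^2$ because convolution with $e^{-|t|}$ has norm $2$. Thus $\int\sup_{t>s}R^2\,ds\le4D$, and the second bound follows in the same way. ∎

We also need a case of an inequality of Sz.-Nagy [22]. For compactly supported $f\ge0$ in $H^1(\mathbb R)$,
$$\int f'^2\ \Big(\int f^{2/3}\Big)^3\ge\frac{27}4\Big(\int f^2\Big)^2.\tag{14}$$
To see this, let $I=\int f^{2/3}$, $J=\int f^2$ and $z=(\max f)^{4/3}$. Then
$$\Big((zI-J)\int f'^2\Big)^{1/2}\ge\int|f'|\sqrt{zf^{2/3}-f^2}\ge2\int_0^{\max f}\sqrt{zx^{2/3}-x^2}\,dx=z^{3/2}.$$
The minimum of $z^3/(zI-J)$ over $z>J/I$ is $27J^2/(4I^3)$, which gives (14).

### E.3 Proof of Theorem 2(iii): the lower bound on $\kappa_b$

We show that $1-\Lambda(\mu)\ge(\frac3{2\sqrt2}-o(1))/b$ uniformly over admissible $\mu$. We may assume that $1-\Lambda\le2/b$. Let $X\succeq0$ be a unit top eigenvector. Then $g\ge0$ and $|Q|\le\bar g$, so every term on the right of (12) is non-negative. In particular
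$$D\le\frac2b,\qquad\int g'^2\le\frac8b,\qquad\int g^2\ge1-\frac2b.\tag{15}$$
Fix a small $\delta>0$, and put $\tau=\delta^2$ and $u_0=\delta^5$.

**Step 1: removing $R$.** The function $d(u)=1-k(u)^2$ is increasing, is at most $u^2$, and equals $u^2+O(u^3)$ near zero. Expanding $Q=k\bar g+R$ and using $2k\bar g|R|\le\delta d\,\bar g^2+k^2R^2/(\delta d)$ gives
$$\bar g^2-Q^2\ge(1-\delta)\,d\,\bar g^2-\frac{R^2}{\delta d}.$$
The left side is non-negative, so we may multiply the right side by $d_0/d\le1$, where $d_0=d(\min\{u,u_0\})$.

For small $\delta$ we have $d_0\ge(1-\delta)\min\{u,u_0\}^2$. Moreover $d_0/d^2\le2/u^2$ when $u\le\tau$, and $d_0/d^2\le4\delta^2$ when $u>\tau$. By Lemma 2, the error term $d_0R^2/(\delta d^2)$ has $W$-integral at most $8\delta D+32\delta D$. So (12) yields
$$1-\Lambda\ge(1-40\delta)\Big[\frac14\int g'^2+\int(1-p)g^2+\int\bar g^2\min\{u,u_0\}^2\,dW\Big].\tag{16}$$

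**Step 2: localizing the layers.** This step follows the pattern of high-resolution quantization theory [23]. Call $s$ *central* for layer $y$ if
$$\mu_y\big([s-u_0/4,\ s+u_0/4]\big)\ge(1-\delta)m_y.$$
Two central points of a layer are within $u_0/2$ of each other. If layer $y$ has a central point, let $J_y$ be the closed interval of length $u_0$ centred at one of them, and let $g_y=\min_{J_y}g$. Otherwise let $J_y=\emptyset$ and $g_y=0$. Let $\tilde\mu_y$ be the restriction of $\mu_y$ to $J_y$, with mass $\tilde m_y$, and let $\tilde p$ be the density of $\sum_y\tilde\mu_y$.

A point $s\notin J_y$ is not central. Since $\bar g\ge g(s)/2$, it satisfies
$$\frac1{m_y}\int\bar g^2\min\{u,u_0\}^2\,d\mu_y(t)\ge c_\delta\,g(s)^2,\qquad c_\delta=\frac{\delta u_0^2}{64}.$$
For pairs inside a non-empty $J_y$, we use $\tilde m_y\ge(1-\delta)m_y$. Among measures of given mass and density at most one, an interval has the least variance, so $\iint u^2\,d\tilde\mu_y\,d\tilde\mu_y\ge\tilde m_y^4/6$. Thus (16) gives
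$$1-\Lambda\ge(1-41\delta)\Big[\frac14\int g'^2+c_\delta\int(1-\tilde p)g^2+\frac16\sum_yg_y^2\tilde m_y^3\Big].\tag{17}$$
In particular, $\int(1-\tilde p)g^2=O_\delta(1/b)$.

**Step 3: the sharp constant.** Let $h=\sqrt{8u_0/b}$ and $f=(g-h)_+$, which has compact support. By (15), $g$ varies by at most $h$ on each $J_y$, so $f\le g_y$ there. Convexity of the cube gives
$$\sum_yg_y^2\tilde m_y^3\ge\frac1{b^2}\Big(\sum_yg_y^{2/3}\tilde m_y\Big)^3\ge\frac1{b^2}\Big(\int\tilde pf^{2/3}\Big)^3.$$
Below, $o(1)$ refers to $b\to\infty$ with $\delta$ fixed, uniformly in $\mu$. Since $\int\tilde p\le bu_0$,
$$\|f\|_2\ge\Big(\int\tilde p\,g^2\Big)^{1/2}-h\sqrt{bu_0}\ge1-\sqrt8\,u_0-o(1).$$
By (14) and (15), $I=\int f^{2/3}$ is then at least a constant times $b^{1/3}$. On the other hand,
$$\int(1-\tilde p)f^{2/3}\le h^{-4/3}\int(1-\tilde p)g^2=O_\delta(b^{-1/3}).$$
So $\int\tilde pf^{2/3}=(1-o(1))I$. Substitute this in (17), and apply the arithmetic–geometric mean inequality and (14):
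$$1-\Lambda\ge(1-41\delta-o(1))\Big[\frac14\int f'^2+\frac{I^3}{6b^2}\Big]\ge(1-41\delta-o(1))\,\frac{3}{2\sqrt2\,b}\,\|f\|_2^2.$$
Letting $b\to\infty$ and then $\delta\to0$ proves the claim.

### E.4 Proof of Theorem 2(iii): the matching windows

Take $L$ and $t_y$ from (3), and let $\mu_y$ be Lebesgue measure on $J_y=[t_{y-1},t_y]$. Let $g(t)=\cos^{3/2}(t/L)$ for $|t|\le\pi L/2$, and $g=0$ elsewhere. Let $X$ be given by the converse part of Lemma 2. Then
$$\int g^2=\frac{4L}3,\qquad D=\frac3{8L},\qquad|g'|\le\frac3{2L},\qquad|R|\le\frac{3u^2}{8L}.$$
The last integrand in (12) is therefore at most $u^2(\bar g+1/L)^2$, and
$$\|X\|^2-\langle X,\mathcal TX\rangle\le\frac3{8L}+\frac16\sum_y|J_y|^3\Big(\max_{J_y}g+\frac1L\Big)^2.\tag{18}$$

On each $J_y$, the function $\cos(t/L)$ has integral $2L/b$. The ratio of its maximum to its mean on $J_y$ is at most $2$ by concavity. This ratio tends to $1$ uniformly for $y/b$ in compact subsets of $(0,1)$. Hence
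$$\sum_y|J_y|^3\max_{J_y}g^2=(1+o(1))\frac{8L^3}{b^2},$$
which is of order $b^{-1/2}$. Also $|J_y|=O(L/\sqrt{bj})$ with $j=\min\{y,b+1-y\}$, so $L^{-2}\sum_y|J_y|^3=O(1/b)$. By Minkowski's inequality, the terms $1/L$ inside the sum in (18) are negligible. Dividing by $\|X\|^2\ge4L/3$,
$$1-\Lambda(\mu)\le\frac9{32L^2}+(1+o(1))\frac{L^2}{b^2}=\frac{3+o(1)}{2\sqrt2\,b}.$$
Together with Section E.3 and $\kappa_b=1/\bar\Lambda_b$, this proves Theorem 2(iii). ∎
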